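# Sharp Lower Bounds for Smoothed Agnostic Learning of Boolean Halfspaces beyond Product Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinen (2026) showed that $L^1$ polynomial regression is essentially optimal among statistical query (SQ) algorithms for smoothed agnostic learning of halfspaces under the uniform distribution on $\{\pm1\}^n$, and asked what happens under subexponential marginals. Let $\sigma$ be the bit-flip rate, let projections have tails $\exp(-(t/\lambda)^\beta)$ with $1\le\beta\le2$, and put $L=\log(1/\varepsilon)$ for excess error $\varepsilon\le\sigma/\lambda^2$.

We show that the necessary and sufficient regression degree is $\Theta_\beta((\lambda^2L/\sigma)^{\beta/(2\beta-2)})$ for $\beta>1$ and $\exp(\Theta(\lambda\sqrt{L/\sigma}))$ for $\beta=1$. The previous upper bound, for $\beta>1$, was polynomial in $1/\varepsilon$. We also prove an SQ lower bound of $n^{\Omega(\lambda^2L^{2/\beta}/\sigma)}$. It is optimal for subgaussian marginals and, for every $\beta$, on a subclass containing all of our hard instances. On that subclass, regression attains the optimal SQ exponent if and only if $\beta=2$.

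## 1 Introduction

An agnostic learner must predict almost as well as the best member of a class, with no assumption on the labels. For halfspaces this is intractable in general. The smoothed model of [CKKMS24] weakens the benchmark by perturbing its input, and Kou and Meka [KM25] formulated it on the hypercube.

**Definition 1.1 (Smoothed agnostic learning).** Let $\mathcal D$ be a distribution on $\{\pm1\}^n\times\{\pm1\}$. Let $Z\in\{\pm1\}^n$ have independent coordinates, each equal to $-1$ with probability $\sigma$. Put
$$\mathrm{opt}_\sigma=\min_f\Pr[f(X\odot Z)\ne Y],$$
where $(X,Y)\sim\mathcal D$ and $f$ ranges over the halfspaces $\mathrm{sign}(\langle w,x\rangle-\theta)$. A *learner* outputs, with probability at least $2/3$, a hypothesis of error at most $\mathrm{opt}_\sigma+\varepsilon$.

Write $L=\log(1/\varepsilon)$. Sinen [Sin26] proved that regression of degree $O(L/\sigma)$ is a learner under every product marginal, and gave a matching SQ lower bound under the uniform marginal when $\varepsilon\le\sigma$.

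**Subexponential marginals.** We measure tails through moments.

**Definition 1.2.** A *profile* is a nondecreasing sequence $M=(M_j)_{j\ge1}$ with $M_j\ge\sqrt j$. Its *Carleman sum* is $\Sigma_M(d)=\sum_{j\le d}1/M_j$.

- A marginal is *$M$-bounded* if $\|\langle v,X\rangle\|_j\le M_j$ for all unit vectors $v$ and all $j$.
- It is *$(\beta,\lambda)$-bounded* if this holds with $M_j=\lambda j^{1/\beta}$.
- A $(\beta,\lambda)$-bounded marginal has *removable tails* if, for every integer $k\ge1$, it is within total variation distance $e^{-k}$ of a $(2,\lambda k^{1/\beta-1/2})$-bounded marginal.

For $1<\beta\le2$, the $(\beta,\lambda)$-bounded marginals are the strictly subexponential marginals of [KM25], up to a constant factor in $\lambda$. Their regression degree is $\mathrm{poly}(\lambda/(\sigma\varepsilon))$ by [KM25].

Tails are always removable when $\beta=2$. By Markov's inequality they are also removable, with $e\lambda$ in place of $\lambda$, for mixtures of $(2,R)$-bounded distributions whose random scale satisfies $\|R\|_j\le\lambda j^{1/\beta-1/2}$.

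The second open problem of [Sin26] concerns the gap between these two results.

> *Do such marginals admit stronger SQ lower bounds than the uniform one? Can the upper bound of Kou and Meka be improved?*

**SQ lower bounds.** We use the standard oracle and two restrictions of it.

**Definition 1.3.** A statistical query of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$, answered by any number within $\tau$ of $\mathbb E q(X,Y)$. A learner is *correlational* if its queries have the form $yq(x)$. It is *non-adaptive* if it fixes all its queries in advance.

**Our contribution.** Both questions have positive answers. Throughout, $c,C,\varepsilon_0$ are positive absolute constants, and
$$0<\sigma\le0.499,\qquad 0<\varepsilon\le\varepsilon_0,\qquad 1\le\beta\le2,\qquad\lambda\ge1.$$
We write $T_\rho f(x)=\mathbb Ef(x\odot Z)$ with $\rho=1-2\sigma$, and $\mathcal P_{\le d}$ for the polynomials of degree at most $d$.

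**Theorem 1.4 (SQ lower bound).** Let $\varepsilon\le\sigma/\lambda^2$, $m=\lambda^2L^{2/\beta}/\sigma$ and $n\ge m^C$. There is a fixed $(\beta,C\lambda)$-bounded marginal with removable tails under which every SQ learner needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(m)}$.

**Theorem 1.5 (Regression lower bound).** Let $M$ be a profile, let $d\ge1$ satisfy $\Sigma_M(d)\le c\sqrt{L/\sigma}$, and let $n\ge(2M_d)^C$. Over $CM$-bounded marginals the following hold.

1. For some marginal $\mu$ and halfspace $f$, every $P\in\mathcal P_{\le d}$ has $\|T_\rho f-P\|_{L^1(\mu)}\ge10\varepsilon$.
2. For some $\mathcal D$, the only minimizer of $\mathbb E|Y-P(X)|$ in $\mathcal P_{\le d}$ is constant, and constant hypotheses have error above $\mathrm{opt}_\sigma+\varepsilon$.
3. Every correlational or non-adaptive learner needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(d)}$.

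If $M_j=\lambda j^{1/\beta}$, the marginals used have removable tails.

Each lower bound has a matching algorithm.

**Theorem 1.6.** Let $M$ be a profile and suppose
$$\Sigma_M(d)\ge C\sqrt{\log(M_1/(\sigma\varepsilon))/\sigma}.$$
Let $\mu$ satisfy the moment bounds $M_1,\dots,M_d$. Then every halfspace $f$ has some $P\in\mathcal P_{\le d}$ with $\|T_\rho f-P\|_{L^1(\mu)}\le\varepsilon$ and $\|P\|_\infty\le n^{O(d)}$. Hence regression learns with time, sample and SQ complexity $n^{O(d)}$.

**Theorem 1.7.** Suppose the marginal is within total variation distance $\varepsilon/10$ of a $(2,R)$-bounded one, where $R\ge1$. There is a learner with time, sample and SQ complexity $n^{O(R^2\log(R/(\sigma\varepsilon))/\sigma)}$.

For removable tails, Theorem 1.7 applies with $R=O(\lambda L^{1/\beta-1/2})$. For $\lambda\ge C$, $\varepsilon\le\sigma/\lambda^2$ and large $n$, we obtain the following exponents of $n$.

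| Marginal | Regression degree | SQ exponent (removable tails) |
|---|---|---|
| uniform [Sin26] | $\Theta(L/\sigma)$ | $\Theta(L/\sigma)$ |
| $\beta=2$ | $\Theta(\lambda^2L/\sigma)$ | $\Theta(\lambda^2L/\sigma)$ |
| $1<\beta<2$ | $\Theta_\beta\big((\lambda^2L/\sigma)^{\beta/(2\beta-2)}\big)$ | $\Theta(\lambda^2L^{2/\beta}/\sigma)$ |
| $\beta=1$ | $\exp\Theta(\lambda\sqrt{L/\sigma})$ | $\Theta(\lambda^2L^2/\sigma)$ |

The regression column holds with or without removability. For $\beta<2$ without removability, the last column is only a lower bound, and we do not determine the SQ exponent.

Theorems 1.5 and 1.6 also give a dichotomy. Up to a constant factor in $M$, a degree independent of $n$ exists for all $\sigma$ and $\varepsilon$ exactly when $\sum_j1/M_j=\infty$.

## 2 Related Work

For Gaussian perturbations, Koehler and Wu [KW25] derived regression upper bounds from a quantitative Denjoy–Carleman theorem. Theirs is the closest predecessor of Theorem 1.6, and Lemma 4.5 is a statement of the same kind, proved here by Bang's classical method [Ban53]. Diakonikolas and Kane [DK26] proved an SQ lower bound in that model under Gaussian marginals.

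Univariate weighted approximation is surveyed in [Lub07], and Bun and Steinke [BS15] used it to limit regression for unsmoothed halfspaces. Products of sinc functions are the classical source of rapidly decaying band-limited functions [Ing34].

Several other tools are borrowed:

- The witness viewpoint comes from [DFTWW15], and the sine kernel on the cube from [Sin26].
- We use hidden juntas [DKS22], the splitting of queries in [BF02], and a label-flipping argument in the spirit of [DF19].
- Expanding halfspaces into exponentials follows [GKM15], and bounding weights by Cramer's rule follows [MTT61].
- Our filter is of the type used in [DKKLMS16, KSTV25], with the certificate of [DHPT25].

**Limits of earlier methods.** No product marginal can give a lower bound beyond $n^{O(L/\sigma)}$, by the algorithm of [Sin26]. On the algorithmic side, [KM25] replace bit flips by Gaussian noise through the Berry–Esseen theorem, which costs $\mathrm{poly}(1/\varepsilon)$ in the degree. We use the exact characteristic function of the noise, so polynomial losses enter only through a logarithm.

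## 3 Preliminaries

**Notation.** $U_n$ is the uniform distribution, $S(x)=\sum_ix_i$, $|v|$ is the Euclidean norm, and $\mathrm{sinc}\,t=(\sin t)/t$. A *slice* is a level set of $S$. The constants $c,C$ may change between occurrences. SQ complexity $T$ means at most $T$ queries of tolerance at least $1/T$.

**Noise operator.** The smoothed error of $f$ is
$$\tfrac12\big(1-\mathbb E[YT_\rho f(X)]\big)=\tfrac12\mathbb E|Y-T_\rho f(X)|.\tag{1}$$
For $x=\pm1$ and $t\in\mathbb R$, we can write
$$\mathbb Ee^{itxZ_1}=\cos t+i\rho x\sin t=re^{iax}\tag{2}$$
with real $r,a$ independent of $x$. Here $|a|\le\pi/2$, $\tan a=\rho\tan t$ and $r^2=1-(1-\rho^2)\sin^2t$. Since $|a|\le\mathrm{dist}(t,\pi\mathbb Z)\le\frac\pi2|\sin t|$ and $1-\rho^2\ge2\sigma$,
$$|r|\le e^{-\sigma a^2/3}.\tag{3}$$

**The $L^1$ regression algorithm.** The algorithm of [KKMS08] minimizes $\mathbb E|Y-P(X)|$ over $\mathcal P_{\le d}$ and thresholds the result. A uniform threshold in $[-1,1]$ gives error at most half the loss. By (1), $\varepsilon$-approximations of the functions $T_\rho f$ therefore suffice for learning.

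Suppose these approximations are bounded by $n^{O(d)}$ and $d\ge L$. We may then minimize over a coefficient ball of radius $n^{O(d)}$ by projected subgradient descent, and choose the threshold from a grid. This takes time and SQ complexity $n^{O(d)}$; see [FGV17].

## 4 Technical Overview

Both lower bounds use labels that oscillate with a hidden sum of coordinates. The frequency is low enough to survive the noise and high enough to be orthogonal to low-degree polynomials. Full proofs are in Appendix B.

### 4.1 Construction of the Sinc Dual Witness

A factor $\mathrm{sinc}(s/M_j)$ controls one more moment and widens the spectrum by $1/M_j$. We can thus multiply $\sin(\omega s)$ by $d$ such factors and keep the spectrum away from zero, provided $\Sigma_M(d)$ is a small fraction of $\omega$. Poisson summation makes the resulting orthogonality exact on a lattice. Interpolation then moves the distant mass into a bounded interval.

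**Lemma 4.1 (Witness).** Let $M$ be a profile, $d\ge1$, $\omega=4\Sigma_M(d)$ and $0<\delta\le1/(4\omega)$. There is $\psi:\delta\mathbb Z\to\mathbb R$, supported in $[-CM_d,CM_d]$, with $\sum_s|\psi(s)|=1$ and the following properties.

1. $\sum_s\psi(s)P(s)=0$ whenever $\deg P\le d$.
2. $\sum_s\psi(s)\sin(\omega s)\ge c$.
3. If $\Theta$ has law $|\psi|$, then $\|\Theta\|_j\le CM_j$ for all $j$, and $\|\Theta\|_4\le C/\omega$.

For Theorem 1.5, $\Theta$ is the normalized hidden sum. For Theorem 1.4, the marginal must not reveal the hidden coordinates. There we repeat every bit $b\approx\lambda^2L^{2/\beta-1}$ times on an event of probability $\varepsilon^{1/20}$. On this event the effective noise rate is $\sigma/b$.

### 4.2 Reduction to a Hidden-Junta Problem

The next lemma converts oscillation into correlation with a smoothed halfspace.

**Lemma 4.2.** Let $(X,Y)\in\{\pm1\}^k\times\{\pm1\}$ satisfy $\mathbb EY=0$ and $|\mathbb EYe^{i\vartheta S(X)}|\ge\kappa$, where $0<\vartheta\le1$. Then some halfspace $f$ satisfies
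$$\mathbb E[YT_\rho f(X)]\ge c\left(\frac{\kappa\,e^{-C\sigma k\vartheta^2}}{1+\vartheta\|S(X)\|_4}\right)^{4/3}.$$

Both witnesses can be hidden in the same way. Norms in the next lemma are uniform-measure norms.

**Lemma 4.3.** Let $N\ge C$, $1\le d\le N^{1/8}$ and $n'\ge N^2$. Let $g:\{\pm1\}^N\to\mathbb R$ be symmetric and orthogonal to $\mathcal P_{\le d}$. Assume either

- (a) $\|g\|_\infty\le1$, or
- (b) $\|g\|_1\le1$, and $g$ vanishes where $|S|>N^{9/16}$.

There is a family $\mathcal J$ of $N$-subsets of $[n']$ such that each $q:\{\pm1\}^{n'}\to[-1,1]$ satisfies
$$|\mathbb E_{x\sim U_{n'}}q(x)g(x_J)|\le N^{-d/8}$$
for all but an $e^{-\Omega(N^{1/4})}$ fraction of $J\in\mathcal J$.

### 4.3 Proof Sketch of Theorems 1.6 and 1.7

By (2), noise maps a plane wave to a damped plane wave. This gives the following expansion, for arbitrary weights.

**Lemma 4.4.** Suppose $\mathbb E_\mu|\langle v,X\rangle|\le M_1$ for all unit $v$, where $M_1\ge1$. For every halfspace $f$ there are $c_k\in\mathbb C$ and $a_k\in\mathbb R^n$ with $\sum_k|c_k|\le(M_1/(\sigma\varepsilon))^C$ and
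$$\Big\|T_\rho f-\sum_kc_ke^{-\sigma|a_k|^2/3}e^{i\langle a_k,\cdot\rangle}\Big\|_{L^1(\mu)}\le\varepsilon/2.$$

Waves of high frequency can be discarded. The others are approximated one at a time.

**Lemma 4.5.** Let $M$ be a profile and let $V$ be a finitely supported real random variable with $\|V\|_j\le M_j$ for $j\le d$. Suppose $\Sigma_M(d)\ge C(\omega+\sqrt\ell)$, where $\omega>0$ and $\ell\ge1$ is an integer. For each $t\in[0,\omega]$ there is $p(s)=\sum_{j<d}p_js^j$ with
$$\mathbb E|e^{itV}-p(V)|\le e^{-\ell},\qquad\sum_j|p_j|\le e^d.$$

For Theorem 1.7 we first discard an $O(\varepsilon)$ fraction of the distribution, so that one high moment becomes subgaussian. This explains the gap between the two columns of the table. Regression is affected by tails of probability about $e^{-d}$, whereas a filter can remove those of total probability below $\varepsilon$.

## 5 Conclusion and Future Directions

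For $\varepsilon\le\sigma$, the exponent $L/\sigma$ of [Sin26] persists under all subgaussian marginals with constant $\lambda$. It fails for every $\beta<2$. The regression degree is governed by the Carleman sum, and for removable tails an adaptive learner does strictly better.

The main remaining question is the SQ exponent for $\beta<2$ without removability. It lies between the two columns of the table. A second question concerns $\varepsilon>\sigma/M_1^2$, where Theorem 1.5 involves $\log(1/\varepsilon)$ but Theorem 1.6 involves $\log(M_1/(\sigma\varepsilon))$.

## A Some Facts about Polynomials and Moments

**Fact A.1** [OD14, Theorem 9.22]. Under the uniform distribution, $\|P\|_2\le e^d\|P\|_1$ for $P\in\mathcal P_{\le d}$.

**Fact A.2.** Let $X$ be uniform on the slice $S=rN$ of $\{\pm1\}^N$.

1. The mean of a multilinear monomial of degree $t$ is a polynomial $\mathcal K_t(r)$ of degree $t$.
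2. For $N\ge4$ and integers $1\le t\le a\le\sqrt N$, we have $|\mathcal K_t(r)|\le2(|r|+\sqrt{a/N})^t$ [Sin26, Lemma B.7].
3. $\|\langle v,X-\mathbb EX\rangle\|_j\le C\sqrt j\,|v|$.

For item 3, the coordinates are negatively associated [JP83]. So Hoeffding's moment generating function bound applies separately to the positive and negative parts of $v$.

**Fact A.3** [Ess68]. For independent $\xi_i$ with independent copies $\xi_i'$,
$$\sup_u\Pr\Big[\Big|\sum_i\xi_i-u\Big|\le1\Big]\le C\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.$$

**Fact A.4** (Carleman's inequality). For positive $b_j$, we have $\sum_{j\le d}(b_1\cdots b_j)^{1/j}\le e\sum_{j\le d}b_j$.

**Fact A.5** [DHPT25]. If $X$ is $(2,R)$-bounded, then for every $d\ge1$ the form $(CR^2d)^d|v|^{2d}-\mathbb E\langle v,X\rangle^{2d}$ is a sum of squares in $v$. The cited theorem assumes that $X$ is centered, which we arrange by multiplying $X$ by a random sign.

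## B Omitted Proofs

### B.1 Proof of Lemma 4.1

All sums over $s$ run over $\delta\mathbb Z$. Define
$$H(s)=\mathrm{sinc}(\omega s/16)^6,\qquad\Pi(s)=\prod_{j\le d}\mathrm{sinc}(s/M_j),\qquad\psi_0(s)=\sin(\omega s)H(s)\Pi(s)^2,$$
and put $\Lambda=\sum_sH(s)$. For every $0\le j\le d$,
$$|s|^j|\psi_0(s)|\le H(s)M_1\cdots M_j.\tag{4}$$

*Orthogonality.* Let $\deg P\le d$. The function $PH\Pi^2$ is $O(s^{-6})$, and its Fourier transform is supported in $|\xi|\le3\omega/8+\omega/2$. So the transform of $P\psi_0$ is supported in $\omega/8\le|\xi|\le2\omega$. This set misses $(2\pi/\delta)\mathbb Z$, and Poisson summation gives $\sum_sP(s)\psi_0(s)=0$.

*Correlation.* At least $1/(4\omega\delta)$ lattice points satisfy $1/2\le\omega s\le1$. At these points, $\mathrm{sinc}\,t\ge1-|t|$ gives $H\ge(15/16)^6$ and $\Pi\ge3/4$. Also $H(s)\le\min\{1,(16/(\omega s))^6\}$ everywhere. Hence $\Lambda=\Theta(1/(\omega\delta))$, and for an absolute $c_1\in(0,1]$,
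$$\sum_s\psi_0(s)\sin(\omega s)\ge c_1\Lambda,\qquad\sum_ss^4H(s)\le C\Lambda\omega^{-4}.\tag{5}$$
The first bound uses that every summand is nonnegative.

*Truncation.* Put $R=32eM_d/c_1$. Since $d/M_d\le\omega/4$, we have $\delta\le R/d$. Choose $h\in\delta\mathbb Z$ with $R/(2d)\le h\le R/d$. Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials for the nodes $0,h,\dots,dh$. For $|s|>R$,
$$1\le\sum_i|\ell_i(s)|\le\sum_i\frac{(2|s|)^d}{h^d\,i!\,(d-i)!}\le\Big(\frac{8e|s|}R\Big)^d.$$

Obtain $\psi_1$ from $\psi_0$ by deleting all values outside $[-R,R]$ and adding $\sum_{|s|>R}\psi_0(s)\ell_i(s)$ at the node $ih$. This preserves orthogonality. By (4), the deleted part and the added part each have $\ell^1$ norm at most
$$\kappa\sum_{|s|>R}H(s),\qquad\text{where}\quad\kappa=\prod_{i\le d}\frac{8eM_i}R\le\frac{c_1}4.$$
Thus $\sum_s\psi_1(s)\sin(\omega s)\ge c_1\Lambda/2$ and $c_1\Lambda/2\le\|\psi_1\|_{\ell^1}\le2\Lambda$. The normalization $\psi=\psi_1/\|\psi_1\|_{\ell^1}$ satisfies items 1 and 2.

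*Moments.* For $j\le d$, (4) gives
$$\sum_s|s|^j|\psi_1(s)|\le\Lambda(M_j^j+\kappa R^j)\le2\Lambda(8eM_j)^j.$$
For $j>d$, we have $|\Theta|\le R\le CM_j$. Finally, $R^4\sum_{|s|>R}H(s)\le\sum_ss^4H(s)$, so (5) gives $\mathbb E\Theta^4\le C\omega^{-4}$. ∎

### B.2 Proof of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $W=S(X\odot Z)$. Choose $t\in(0,\pi/2)$ with $\rho\tan t=\tan\vartheta$. Since $\rho\ge0.002$, we have $t\le\tan t\le C\vartheta$. In (2), $a=\vartheta$ and
$$r^2=\frac{1+\rho^2\tan^2t}{1+\tan^2t}\ge\frac1{1+4\sigma\tan^2t}.$$
Therefore $|\mathbb EYe^{itW}|\ge\kappa e^{-C\sigma k\vartheta^2}$.

Given $X$, the variable $W$ has mean $\rho S(X)$ and fourth central moment at most $3(4\sigma k)^2+16\sigma k$. So
$$\|W\|_4\le\|S(X)\|_4+C(1+\sqrt{\sigma k}).$$

Put $\Delta(u)=\mathbb E[Y\mathbf 1\{W>u\}]$ and $\eta=\max_u|\Delta(u)|$. Since $\mathbb EY=0$, the function $\Delta$ has compact support and $|\Delta(u)|\le\Pr[|W|\ge|u|]$. Integration by parts gives
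$$|\mathbb EYe^{itW}|\le t\int|\Delta(u)|\,du\le t\int\min\{\eta,\|W\|_4^4u^{-4}\}\,du=\tfrac83t\|W\|_4\,\eta^{3/4}.$$

Solve for $\eta$, absorbing the factor $1+\vartheta\sqrt{\sigma k}$ into the exponential. At a maximizing $u$, one of the halfspaces $\pm(2\cdot\mathbf 1\{S>u\}-1)$ has smoothed correlation $2\eta$. ∎

*Proof of Lemma 4.3.* Put $a=\lfloor N^{1/4}\rfloor$ and $\tau=N^{-d/8}$. Two random $N$-subsets share at least $a$ elements with probability at most $\binom Na(N/n')^a\le1/a!$. By a union bound, there is a family $\mathcal J$ of $\lceil e^a\rceil$ sets with pairwise intersections smaller than $a$.

Write $g_J(x)=g(x_J)$, and let $\hat g_t$ be the common Fourier coefficient of $g$ at level $t$. For $J\ne J'$,
$$0\le\langle g_J,g_{J'}\rangle\le\sum_{d<t\le a}\binom at\hat g_t^{\,2}.$$

In case (a), Parseval's identity bounds this sum by $(a/N)^{d+1}$. In case (b), Fact A.2 gives $|\hat g_t|\le2(2N^{-3/8})^t$, so the sum is at most $8(4N^{-1/2})^{d+1}$. Both bounds are at most $\tau^2/2$.

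We also have $\|g\|_2^2\le e^{a/4}$. This is clear in case (a). In case (b), the slice $S=rN$ has uniform measure at least $e^{-Nr^2}/(N+1)$, so $\|g\|_2^2\le\|g\|_\infty\le(N+1)e^{N^{1/8}}$.

Suppose $k\ge1$ sets satisfy $|\langle q,g_J\rangle|>\tau$. Summing them with suitable signs and applying Cauchy–Schwarz yields
$$k^2\tau^2\le ke^{a/4}+k^2\tau^2/2.$$
As $\tau^2\ge e^{-a/4}$, we get $k\le2e^{a/2}$. ∎

### B.3 Proof of Theorems 1.4 and 1.5

We first isolate the oracle argument.

**Lemma B.1.** Let $(\mathcal D_J)_{J\in\mathcal J}$ be distributions with $\mathrm{opt}_\sigma\le1/2-5\varepsilon$. Suppose each $q$ with $|q|\le1$ has $|\mathbb E_{\mathcal D_J}Yq(X)|\le\tau$ for all but a fraction $\delta$ of the $J$.

Then a correlational or non-adaptive learner with tolerance $\tau$ needs $\Omega(1/\delta)$ queries to succeed on these distributions and their label negations. If the marginals coincide, this holds for every SQ learner.

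*Proof.* Write each query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$, and answer it by $\mathbb Eq_0(X)$. Fix the learner's random bits. In each of the three cases, the resulting $Q$ queries depend neither on $J$ nor on the sign of the labels.

For all but a fraction $Q\delta$ of the $J$, the answers are legal for both signs. The learner then returns the same hypothesis for both, and its two errors sum to $1$. Halfspaces are closed under negation, so it fails for one sign. Its average success probability is at most $1/2+Q\delta$. ∎

*Proof of Theorem 1.4.* Put $\gamma=1/\beta-1/2$. For a small absolute $c_2>0$, set
$$p=\varepsilon^{1/20},\quad b=\lceil\lambda^2L^{2\gamma}\rceil,\quad d=\lfloor c_2bL/\sigma\rfloor,\quad n'=\lfloor n/b\rfloor,\quad N=\lfloor\sqrt{n'}\rfloor.$$
Then $d=\Theta(m)$, $N=n^{\Omega(1)}$ and $1\le d\le N^{1/8}$.

*The marginal.* With probability $1-p$, draw $X$ uniformly. Otherwise draw $\xi\sim U_{n'}$, repeat each bit $b$ times, and fill any remaining coordinates uniformly.

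By Khintchine's inequality, the two components are $(2,1)$-bounded and $(2,\sqrt b)$-bounded. Since $x^\gamma e^{-x/20}\le C$ for $x>0$, every unit $v$ satisfies
$$\|\langle v,X\rangle\|_j\le\sqrt j\,\big(1+e^{-L/(20j)}\sqrt b\big)\le C\lambda j^{1/\beta}.$$
For $k\le L/20$, the marginal is within $e^{-k}$ of $U_n$. For $k>L/20$, it is itself $(2,C\lambda k^\gamma)$-bounded. So its tails are removable.

*The witness.* On $\{\pm1\}^N$, let $\phi=\sin(\theta S)$ with $\theta=\arcsin\sqrt{20d/N}$. The Fourier weights of $e^{i\theta S}$ by level form the distribution $\mathrm{Bin}(N,20d/N)$. Hence the part of $\phi$ of degree at most $d$ has squared norm at most
$$e^{d-20(1-1/e)d}\le e^{-10d}.$$
Fact A.1 gives $|\langle\phi,P\rangle|\le e^{-4d}\|P\|_1$ on $\mathcal P_{\le d}$.

By Hahn–Banach and averaging over permutations, there is a symmetric $\phi'$ with $\|\phi'\|_\infty\le e^{-4d}$ and $\phi-\phi'\perp\mathcal P_{\le d}$. Let $g=(\phi-\phi')/2$, so that $|g|\le1$. Since $\mathbb E\phi^2=(1-\cos^N2\theta)/2\ge0.49$, we have $\langle g,\phi\rangle\ge1/5$.

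*The labels.* Take $\mathcal J$ from Lemma 4.3(a). Under $\mathcal D_J$, the label is uniform on the first component and has conditional mean $g(\xi_J)$ on the second.

Apply Lemma 4.2 to the second component, using the $k=bN$ copies of $\xi_J$ and $\vartheta=\theta/b$. We have
$$\sigma k\vartheta^2\le50c_2L,\qquad\vartheta\|S\|_4\le C\sqrt d\le CL/\sqrt\varepsilon.$$
The last inequality uses $\varepsilon\le\sigma/\lambda^2$. Choosing $c_2$ and then $\varepsilon_0$ small, some halfspace satisfies
$$\mathbb E_{\mathcal D_J}[YT_\rho f]\ge cp\,\big(\varepsilon^{1/20}\sqrt\varepsilon/L\big)^{4/3}=c\,\varepsilon^{47/60}L^{-4/3}\ge10\varepsilon.$$
By (1), $\mathrm{opt}_\sigma\le1/2-5\varepsilon$.

Finally, $\mathbb E_{\mathcal D_J}Yq(X)=p\,\mathbb E\tilde q(\xi)g(\xi_J)$, where $\tilde q(\xi)$ is the conditional mean of $q(X)$ in the second component. The marginal does not depend on $J$, so Lemmas 4.3 and B.1 finish the proof. ∎

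*Proof of Theorem 1.5.* Let $N$ be the largest even integer at most $\sqrt n$. Note that $d\le M_d^2$ and $\omega=4\Sigma_M(d)\le8M_d$. The assumption on $n$ therefore allows Lemma 4.1 with $\delta=2/\sqrt N$. It also ensures $d\le N^{1/8}$ and $|\Theta|\le N^{1/16}$.

For an $N$-set $J$, define $\mathcal D_J$ as follows. Draw $\Theta$ from $|\psi|$ and set $Y=\mathrm{sign}\,\psi(\Theta)$. Draw $X_J$ uniformly from the slice $S=\sqrt N\,\Theta$, and draw the other coordinates uniformly.

*The marginal.* For unit $v$, we have $|\mathbb E[\langle v,X\rangle\mid\Theta]|\le|\Theta|$. By Fact A.2 and Khintchine's inequality,
$$\|\langle v,X\rangle\|_j\le\|\Theta\|_j+C\sqrt j\le CM_j.\tag{6}$$

Suppose $M_j=\lambda j^{1/\beta}$, and fix $k\ge1$. By Markov's inequality, the event $|\Theta|\le C\lambda k^{1/\beta}$ has probability at least $1-e^{-k}$. Conditioned on it,
$$\|\Theta\|_j\le C\lambda\min\{j,k\}^{1/\beta}\le C\lambda k^{1/\beta-1/2}\sqrt j.$$
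The first inequality in (6) still applies, so the tails are removable.

*The labels.* Lemma 4.1 and Fact A.2 give $\mathbb E[YP(X)]=0$ for all $P\in\mathcal P_{\le d}$. Apply Lemma 4.2 to $X_J$ with $\vartheta=\omega/\sqrt N$. Here $\vartheta\|S\|_4=\omega\|\Theta\|_4\le C$, and $\sigma\omega^2$ is a small multiple of $L$. So some halfspace satisfies
$$\mathbb E[YT_\rho f]\ge ce^{-C\sigma\omega^2}\ge c\sqrt\varepsilon\ge10\varepsilon.$$

Item 1 follows from $\mathbb E|T_\rho f-P|\ge\mathbb E[Y(T_\rho f-P)]$.

For item 2, mix $\mathcal D_J$, with weight $1-\varepsilon$, and uniform examples labeled $+1$, with weight $\varepsilon$. This preserves the properties of the marginal. Under $\mathcal D_J$, every $P\in\mathcal P_{\le d}$ has
$$\mathbb E|Y-P|\ge\mathbb E[1-YP]=1,$$
with equality for $P=1$. The uniform component makes $P=1$ the only minimizer. Constant hypotheses have error at least $(1-\varepsilon)/2$, while $\mathrm{opt}_\sigma\le(1-\varepsilon)(1/2-5\varepsilon)+\varepsilon$. The difference exceeds $\varepsilon$.

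For item 3, write $\mathbb E_{\mathcal D_J}Yq(X)=\mathbb E_{U_n}q(x)g(x_J)$. On each slice, $g$ equals the corresponding value of $\psi$ divided by the uniform measure of that slice. It satisfies Lemma 4.3(b) with $n'=n$, and Lemma B.1 applies. ∎

### B.4 Proof of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Write $f=\mathrm{sign}(\langle w,x\rangle-\theta)$ with no ties. Put $X'=X\odot Z$ and $K=\lceil C/(\sigma\varepsilon^2)\rceil$.

*Normalization.* If $w$ has at least $K$ nonzero entries, rescale $(w,\theta)$ so that $\sum_i\min\{1,w_i^2\}=K$. Fact A.3, applied conditionally on $X$, gives
$$\Pr\big[|\langle w,X'\rangle-\theta|<1\big]\le C(\sigma K)^{-1/2}\le\varepsilon/8.\tag{7}$$
Otherwise, scale $(w,\theta)$ up until this probability is zero.

In both cases, $I=\{i:|w_i|\ge1\}$ has at most $K$ elements, and the remaining weights have norm at most $\sqrt K$. Let $u(x)=\sum_{i\notin I}w_ix_i$ and $B=1+8M_1\sqrt K/\varepsilon$. Conditioning on $Z$ and using Markov's inequality,
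$$\Pr\big[|u(X')|>B-1\big]\le\varepsilon/8.\tag{8}$$

*Reducing the large weights.* For $z\in\{\pm1\}^I$, put $y(z)=\langle w_I,z\rangle-\theta$. Consider the affine functions $y'$ satisfying, for every $z$,
$$y'(z)=y(z)\ \text{ if }|y(z)|\le B,\qquad\mathrm{sign}(y(z))\,y'(z)\ge B\ \text{ otherwise}.$$
They form a polyhedron containing $y$. Its constraint matrix has entries $\pm1$ and full column rank, so it has a vertex. By Cramer's rule, the coefficients of a vertex $y'$ are at most $(K+1)!\,B$ in absolute value.

Let $A(x)=y'(x_I)+u(x)$ and $Q=(K+2)!\,B$. Outside the events in (7) and (8), we have $1\le|A(X')|\le Q$ and $\mathrm{sign}\,A(X')=f(X')$.

*Expansion.* Average the square wave $\mathrm{sign}\sin(\pi s/(2Q))$ over shifts in $[-1,1]$, and call the result $F$. Then $|F|\le1$, and $F(s)=\mathrm{sign}\,s$ for $1\le|s|\le Q$. Hence
$$\|T_\rho f-T_\rho(F\circ A)\|_{L^1(\mu)}\le\varepsilon/2.$$

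The function $F$ has mean zero, and its $k$th Fourier coefficient is $O(\min\{1/|k|,Q/k^2\})$. The absolute values thus sum to $O(\log Q)\le(M_1/(\sigma\varepsilon))^C$. Expand $F\circ A$ in this series and apply (2) to each coordinate of each term. By (3), each term takes the stated form without any increase in its coefficient. ∎

*Proof of Lemma 4.5.* By finite-dimensional duality,
$$\min_p\Big(\mathbb E|e^{itV}-p(V)|+e^{-d}\sum_{j<d}|p_j|\Big)=\max_g|\mathbb Eg(V)e^{itV}|,$$
where $g$ is complex, $|g|\le1$, and $|\mathbb Eg(V)V^j|\le e^{-d}$ for $j<d$. Fix such a $g$ and put $h(t)=\mathbb Eg(V)e^{itV}$. It suffices to prove $|h|\le e^{-\ell}$ on $[0,\omega]$.

Let $G$ be an independent standard Gaussian. Put $A_j=\mathbb E(1+|V|+|G|)^j$ and $b_j=A_{j-1}/A_j$. Then $|h^{(j)}|\le A_j$ and $A_j\ge1$. Moments are log-convex, so $b_j$ is nonincreasing and $b_j\le A_j^{-1/j}\le C/\sqrt j$.

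Since $A_j^{1/j}\le3M_j$ for $j\le d$, Fact A.4 gives
$$\sum_{\ell<j\le d}b_j\ge\frac{\Sigma_M(d)}{3e}-C\sqrt\ell\ge e\omega.\tag{9}$$

Call a point $t$ *$k$-flat* if $|h^{(j)}(t)|\le A_je^{j-k}$ for all $j\le k$. The point $0$ is $d$-flat.

Suppose $t$ is $k$-flat and $0\le u\le b_k/e$. For $j<k$, apply Taylor's formula to $h^{(j)}$, bounding the remainder by $|h^{(k)}|\le A_k$. Using $A_i\le A_jb_k^{-(i-j)}$ for $j\le i\le k$, we get
$$|h^{(j)}(t+u)|\le\sum_{i=j}^kA_ie^{i-k}\frac{u^{i-j}}{(i-j)!}\le A_je^{j-k}e^{eu/b_k}\le A_je^{j-k+1}.$$
So $t+u$ is $(k-1)$-flat. By (9), every point of $[0,\omega]$ is $\ell$-flat. The case $j=0$ is the required bound. ∎

### B.5 Proof of Theorems 1.6 and 1.7

*Proof of Theorem 1.6.* Take the expansion of Lemma 4.4, with coefficient bound $\Gamma=(M_1/(\sigma\varepsilon))^C$. Put $\ell=\lceil\log(2\Gamma/\varepsilon)\rceil$ and $\omega=\sqrt{3\ell/\sigma}$.

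Drop the terms with $|a_k|>\omega$, and keep those with $a_k=0$. Approximate every other term by Lemma 4.5, with $V=\langle a_k,X\rangle/|a_k|$ and $t=|a_k|$. The hypothesis on $\Sigma_M(d)$ permits this.

Each term contributes error at most $|c_k|e^{-\ell}$, for a total of at most $\varepsilon/2$. Each approximating polynomial is bounded by $e^dn^{d/2}$ on the cube, so the series converges. Let $P$ be its real part. By (9), $\ell\le d$, and so $\|P\|_\infty\le\Gamma e^dn^{d/2}\le n^{O(d)}$. The learning claim follows from Section 3. ∎

*Proof of Theorem 1.7.* Let $\eta=\varepsilon/10$, and let $\nu$ be the $(2,R)$-bounded distribution close to $\mu$. Put
$$d=\lceil C'R^2\log(R/(\sigma\varepsilon))/\sigma\rceil$$
for a large constant $C'$, and let $B=(CR^2d)^d$ be the constant in Fact A.5.

Let $\mathcal Q$ consist of the functions $q(x)=\tilde{\mathbb E}\langle v,x\rangle^{2d}$. Here $\tilde{\mathbb E}$ ranges over linear functionals on forms of degree $2d$ in $v$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}|v|^{2d}=1$. This class has three properties.

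- It contains $\langle v,x\rangle^{2d}$ for every unit $v$.
- Its members take values in $[0,n^d]$ on the cube, since $n^d|v|^{2d}-\langle v,x\rangle^{2d}$ is a sum of squares.
- Its members satisfy $\mathbb E_\nu q\le B$, by Fact A.5.

Maintain a weight $\zeta:\{\pm1\}^n\to[0,1]$, initially $1$. Maximizing $\mathbb E_\mu[\zeta q]$ over $\mathcal Q$ is a semidefinite program of size $n^{O(d)}$. Its data are the weighted moments of degree at most $2d$, so queries of tolerance $n^{-O(d)}$ let us solve it to small constant additive error.

We thus either certify that the maximum is at most $2B/\eta$ and stop, or find $q$ with $\mathbb E_\mu[\zeta q]\ge B/\eta$. In the second case, replace $\zeta$ by $\zeta(1-q/n^d)$.

Each update decreases $\mathbb E_\mu\zeta$ by at least $B/(\eta n^d)$, so there are at most $\eta n^d/B$ updates. Each decreases $\mathbb E_\nu\zeta$ by at most $B/n^d$. At termination, $\mathbb E_\nu\zeta\ge1-\eta$, and hence $\mathbb E_\mu\zeta\ge1-2\eta$.

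Let $\mathcal D'$ be $\mathcal D$ reweighted by $\zeta$. It is within total variation distance $2\eta$ of $\mathcal D$. For unit $v$ and $j\le2d$, its marginal satisfies
$$\|\langle v,X\rangle\|_j\le(4B/\eta)^{1/(2d)}\le CR\sqrt d.$$
The corresponding Carleman sum is $\Omega(\sqrt d/R)$. For large $C'$, Theorem 1.6 therefore applies with degree $2d$ and accuracy $\eta$.

Queries to $\mathcal D'$ are simulated by weighted queries to $\mathcal D$. The resulting hypothesis has error at most $\mathrm{opt}_\sigma+5\eta$ under $\mathcal D$. Every query can be evaluated in time $n^{O(d)}$ and estimated from $n^{O(d)}$ fresh samples. ∎
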